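# Five points determine a typical distribution on a high-dimensional hypersphere, and four do not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Pham proved that the uniform distribution on $\mathbb S^{p-1}$ is characterized by the law of the inner product of two independent points. They conjectured that every sufficiently regular distribution is so characterized, up to an orthogonal transformation. For $p\ge3$ we observe that this fails for every continuous, positive, non-affine density, and we ask how many points are needed instead.

Our answer holds almost surely under any *full-spectrum prior*. This means that all spherical harmonic components are nonzero and that, given their norms, the law of their directions is absolutely continuous with respect to independent uniform directions. For every $p\ge3$, the law of the Gram matrix of five points determines the distribution among all Borel probability measures, up to an orthogonal transformation. For $p\ge185$ four points do not: almost every distribution shares its four-point law with uncountably many incongruent ones. We deduce a two-sample test that is consistent for typical distributions of unknown orientation. For $p\ge185$, we also show that recovering a typical square-integrable density from randomly rotated copies at noise level $\tau\to\infty$ has sample complexity $\tau^{10}$.

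## 1 Introduction

How much of a probability distribution can be read from the mutual distances of its sample points? By the reconstruction theorem of Gromov [13] and Vershik [22], the distance matrix of an infinite sample determines it up to isometry. A statistician, however, works with U-statistics of a fixed order and needs to know how small this order may be. We study the question on the unit sphere.

Let $X_1,X_2,\dots$ be independent with common law $\mu$ on $\mathbb S^{p-1}$, where $p\ge3$ throughout. The *$k$-point law* of $\mu$ is
$$
\mathcal L_k(\mu)=\operatorname{Law}\big((X_i^\top X_j)_{1\le i<j\le k}\big).
$$
Two distributions are *congruent* if an element of $G=O(p)$ carries one to the other. We say that $\mu$ is *determined by $k$ points* if every Borel probability measure $\nu$ on $\mathbb S^{p-1}$ with $\mathcal L_k(\nu)=\mathcal L_k(\mu)$ is congruent to $\mu$.

Jiang and Pham [14] showed that the uniform distribution is determined by two points. On this fact they built a Kolmogorov–Smirnov test indexed by a class of sets whose VC dimension does not grow with $p$. In their Section 8 they conjectured that two points also suffice for other distributions, under regularity conditions. That would extend their method to general null hypotheses of unknown orientation, and to two samples recorded in unrelated coordinate systems.

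Two points turn out to be too few, and a parameter count suggests that no fixed number is enough. Indeed, $\mathcal L_k(\mu)$ is a distribution in $k(k-1)/2$ variables, while $\mu$ is a distribution in $p-1$ variables. We show that this count is misleading for typical distributions with a full spectrum. Five points suffice in every dimension, and in high dimensions five are necessary.

### 1.1 Related literature

The closest earlier results fall into three groups.

1. *Pairwise distances.* Generic finite configurations are determined by their unlabelled distances [7]; see [9] for configurations on a sphere. For continuous objects, [18] contains both counterexamples and rigidity theorems. Complementary subsets of the sphere of equal area have the same distance distribution [10], which already gives discontinuous counterexamples to two-point determination. The link between pairwise statistics and the harmonic power spectrum underlies Giné's Sobolev tests [11].

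2. *Third-order invariants.* A function on a compact group with invertible Fourier coefficient matrices is determined up to translation by its triple correlation [15]; see also [8]. A function on the sphere, lifted to the group, has coefficients of rank at most one, so this hypothesis fails. On $\mathbb S^2$, third-order invariants are studied in [4, 17]. In general dimension, Bendory, Edidin, Katz and Kreymer [6] prove that they determine a generic *tuple* of functions of degree at most $L$, provided the number of functions is at least of order $L^{p-3}$.

3. *Estimation under a group action.* If order $k$ is the first at which invariants identify a signal, then recovering it from randomly transformed copies at a high noise level $\tau$ takes about $\tau^{2k}$ observations [1, 4, 5, 21]. In the basic generic models, including that of [6], the rate is $\tau^6$.

We know of no earlier dimension-free bound on the order needed for a single typical density. Nor do we know of an earlier proof that orders three and four fail almost surely when the spectrum is infinite.

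### 1.2 Our contribution

"Typical" below means almost surely under a full-spectrum prior, as defined in Section 2.3. Such priors include small Gaussian perturbations of any smooth positive density.

- **Five points suffice.** We give an explicit condition under which $\mu$ is determined by five points, and show that it is typical for every $p\ge3$ (Theorem 1). Nothing is assumed about the competing measure.

- **Four points do not suffice.** For $p\ge185$, the posterior given the entire four-point law assigns probability zero to every congruence class (Theorem 2). Hence five is the exact number in these dimensions.

- **Statistical consequences.** A five-point version of the statistic of [14] gives a two-sample test of congruence, consistent when one of the two distributions is typical (Corollary 1). For $p\ge185$ and typical $L^2$ densities, the sample complexity of recovery from noisy rotated copies is $\tau^{10}$ (Corollary 2).

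- **Technical contribution.** Counting parameters cannot by itself prove Theorem 2, since the same count would rule out five points. We instead couple two Gaussian fields, one frequency at a time, so that with high probability all of their infinitely many four-point invariants agree exactly (Theorem 3).

Section 2 sets up the problem, Sections 3 and 4 state the results, and Section 5 lists open questions. The proofs occupy Sections 6 and 7 and the appendix.

## 2 Inner products and harmonic components

### 2.1 Notation and preliminaries

Let $\sigma$ be the uniform distribution. Let $H_l\subset L^2(\sigma)$ be the space of real spherical harmonics of degree $l$, with orthogonal projection $\Pi_l$ and dimension
$$
d_l=\binom{l+p-2}{p-2}+\binom{l+p-3}{p-2}.
$$
This number is nondecreasing in $l$ and in $p$, and $d_l\asymp l^{p-2}$ for fixed $p$. By the addition theorem [2], $\|h\|_\infty\le\sqrt{d_l}\,\|h\|$ for $h\in H_l$, and $H_l$ separates the points of the sphere when $l$ is odd.

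The $H_l$ are pairwise non-isomorphic irreducible representations of $G$. Every irreducible real representation of $O(p)$ is absolutely irreducible (see [12]), so by Schur's lemma its equivariant endomorphisms are scalars. The letter $C$ denotes absolute constants.

The *components* $\mu_l\in H_l$ of a probability measure $\mu$ are defined by $\langle\mu_l,h\rangle=\int h\,d\mu$ for $h\in H_l$. They determine $\mu$, and $\mu_0=1$.

For $\mathbf j=(j_1,\dots,j_k)$, let $\operatorname{Inv}(\mathbf j)$ be the space of $G$-invariant tensors in $H_{j_1}\otimes\cdots\otimes H_{j_k}$. We call the factors of a tensor product its *slots*, and identify tensors with multilinear forms. Given a sequence $y=(y_l)$ with $y_l\in H_l$ and $y_0=1$, put
$$
I(y)=\langle I,\,y_{j_1}\otimes\cdots\otimes y_{j_k}\rangle,\qquad I\in\operatorname{Inv}(\mathbf j).
$$
We call these the *invariants of order $k$*, and write $I(\mu)$ when $y=(\mu_l)$. Since $y_0=1$, they include the invariants of lower order. The following lemma is standard.

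**Lemma 1.** *(a) $\mathcal L_k(\mu)=\mathcal L_k(\nu)$ if and only if $I(\mu)=I(\nu)$ for all invariants of order $k$.*

*(b) $\sum_{\mathbf j\in\{0,\dots,L\}^k}\dim\operatorname{Inv}(\mathbf j)\le(L+1)^{k(k-1)/2}$.*

### 2.2 What two points determine

**Proposition 1.** *(a) $\mathcal L_2(\mu)=\mathcal L_2(\nu)$ if and only if $\|\mu_l\|=\|\nu_l\|$ for all $l$.*

*(b) A continuous, strictly positive density is determined by two points if and only if it has the form $1+v^\top x$. Otherwise it shares its two-point law with an incongruent positive density that differs from it by a polynomial.*

*(c) For every $k\ge2$ there are two incongruent positive polynomial densities with the same $k$-point law.*

These observations are elementary. Part (b) shows that no smoothness assumption makes the conjecture of [14] true; it fails at every non-uniform Fisher–von Mises–Langevin or Watson distribution. Part (c) shows that any replacement must allow an exceptional set.

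### 2.3 Typical distributions

Let $\pi$ be the law of a sequence $u=(u_l)_{l\ge1}$ of independent vectors, with $u_l$ uniform on the unit sphere of $H_l$.

**Definition.** The law of a random probability measure $\mu$ is a *full-spectrum prior* if two conditions hold almost surely. First, $a_l=\|\mu_l\|>0$ for all $l\ge1$. Second, the conditional law of $(\mu_l/a_l)_{l\ge1}$ given $(a_l)$ is absolutely continuous with respect to $\pi$.

**Example 1.** Fix $a_l>0$ with $\sum_{l\ge1}a_l\sqrt{d_l}<1$, and take the density $1+\sum_l a_lu_l$ with $u\sim\pi$. By Proposition 1(a), this is a uniform choice among *all* distributions having one prescribed inner product law. All of them are $C^\infty$ if $a_l$ decays rapidly.

**Example 2.** Let $f$ be any positive $C^\infty$ density. Let $\xi_l$ be independent standard Gaussian vectors in $H_l$, and let $\delta>0$ and $\gamma>p-1$. The series
$$
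f+\delta\sum_{l\ge1}l^{-\gamma}\xi_l
$$
converges uniformly almost surely, and it is positive with positive probability. Conditioned on positivity, it defines a full-spectrum prior by the Cameron–Martin theorem.

## 3 A characterization by five points

### 3.1 The characterization

**Condition 1.**

(i) For every $l$, the vectors $\Pi_l(\mu_j\mu_m)$, $j,m\ge0$, span $H_l$.

(ii) The functions $\mu_1,\mu_2,\dots$ separate the points of $\mathbb S^{p-1}$.

**Theorem 1.** *Let $p\ge3$.*

*(a) Every Borel probability measure satisfying Condition 1 is determined by five points.*

*(b) Condition 1 holds almost surely under every full-spectrum prior. It also holds almost surely under every prior for which $(\mu_1,\dots,\mu_L)$ has a Lebesgue density for each $L$.*

The idea is that products of high-frequency components supply a spanning set in each $H_l$. Four points reveal the Gram matrix of this set, and so fix it up to an orthogonal map of $H_l$. The fifth point forces all these maps to come from one element of $G$.

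**Remark 1.** High frequencies are essential. Positive polynomial densities of degree at most $L$ depend on about $L^{p-1}$ parameters, while their five-point laws have at most $(L+1)^{10}$ coordinates. If $p\ge12$ and $L$ is large, Lemma 2 below shows that almost none of them is determined by five points.

### 3.2 Testing procedure

Consider samples $X_1,\dots,X_n$ from $\mu$ and $Y_1,\dots,Y_n$ from $\nu$, with $n\ge5$. For $t\in\mathbb R^{10}$, let $\widehat F_X(t)$ be the proportion of ordered 5-tuples of distinct indices with $X_{i_a}^\top X_{i_b}\le t_{ab}$ for all $a<b$. Put
$$
T_n=\sup_t|\widehat F_X(t)-\widehat F_Y(t)|.
$$

**Corollary 1.** *There is an absolute constant $C_0$ such that rejecting when $T_n>C_0/(\alpha\sqrt n)$ has level at most $\alpha$ for the hypothesis that $\mu$ and $\nu$ are congruent, in every dimension. For fixed incongruent $\mu$ and $\nu$, with $\mu$ satisfying Condition 1, the power tends to one.*

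## 4 Lower bounds for four points

### 4.1 An information bound

**Theorem 2.** *Let $p\ge185$, and draw $\mu$ from a full-spectrum prior. Almost surely, the conditional law of $\mu$ given $\mathcal L_4(\mu)$ assigns probability zero to every congruence class.*

*In particular, let $\mathcal C$ be any Borel set of distributions with prior probability one. Then almost every $\mu$ shares its four-point law with uncountably many pairwise incongruent members of $\mathcal C$.*

Thus almost every $\mu$ has alternatives under which every $G$-invariant U-statistic of order at most four has the same mean as under $\mu$.

Theorem 2 comes from a quantitative statement. Let $D_L(y)$ list the values $I(y)$, where $I$ runs over bases of $\operatorname{Inv}(\mathbf j)$ for $\mathbf j\in\{0,\dots,L\}^4$. Write $D(y)=(D_L(y))_{L\ge1}$ and $y_{\le J}=(y_1,\dots,y_J)$.

**Theorem 3.** *Let $p\ge185$, $J\ge1$ and $u\sim\pi$. Then*
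$$
\mathbb E\,d_{\rm TV}\Big(\operatorname{Law}\big(u_{\le J}\mid D(u)\big),\ \operatorname{Law}\big(u_{\le J}\mid D_J(u)\big)\Big)\le C\sum_{l>J}l^6\,d_l^{-1/26}\log d_l. \tag{1}
$$

The series converges because $(p-2)/26>7$. So at order four, high frequencies add almost no information about low ones. At order five they determine the low ones up to congruence.

For fixed $J$, the right side of (1) also tends to zero as $p\to\infty$. To see this, use $d_l^{-1/26}\log d_l\le Cd_l^{-1/27}$ and dominate by the case $p=200$.

The case $J=2$ has a concrete meaning. Under Example 1, $u_1$ and $u_2$ are known multiples of the mean $\theta=\int x\,d\mu$ and of $\Sigma=\int(xx^\top-\mathrm{Id}/p)\,d\mu$. As $p\to\infty$, the whole four-point law therefore says no more about $(\theta,\Sigma)$ than the six numbers
$$
\theta^\top\theta,\quad\theta^\top\Sigma\theta,\quad\theta^\top\Sigma^2\theta,\quad\operatorname{tr}\Sigma^2,\quad\operatorname{tr}\Sigma^3,\quad\operatorname{tr}\Sigma^4 .
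$$

### 4.2 Recovery from noisy rotated copies

Suppose that $\mu$ has a density $f\in L^2(\sigma)$, and that we observe
$$
Y_i=f\circ R_i+\tau W_i,\qquad i=1,\dots,n.
$$
Here the $R_i$ are Haar distributed on $G$, the $W_i$ are white noises on $L^2(\sigma)$, and all are independent. We measure error by $\rho(\mu,\nu)$, the smallest Wasserstein distance from $\nu$ to a distribution congruent to $\mu$.

**Corollary 2.** *Fix $p\ge185$ and a full-spectrum prior on square-integrable densities. Let $\tau\to\infty$ and $n=n(\tau)$. If $n/\tau^{10}\to\infty$, there are estimators with $\rho(\widehat\mu,\mu)\to0$ in probability. If $n/\tau^{10}\to0$, there are none.*

## 5 Conclusions and remarks

In high dimensions, a typical distribution with full spectrum needs exactly five points, although the uniform distribution needs only two. Three questions remain open.

1. The threshold $185$ has not been optimized. For $3\le p\le184$ and the priors of Examples 1 and 2, our results only place the required number of points between three and five.

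2. We prove no stability estimate for Theorem 1, and hence no detection rate for the test of Corollary 1.

3. Condition 1 excludes distributions with a nontrivial symmetry. It would be useful to have a version for distributions that are typical among those with a given symmetry group.

## 6 Proofs

### 6.1 Proof of Lemma 1

View $I\in\operatorname{Inv}(\mathbf j)$ as a function on $(\mathbb S^{p-1})^k$, so that $I(\mu)=\int I\,d\mu^{\otimes k}$.

Two $k$-tuples have the same Gram matrix exactly when they lie in one $G$-orbit. Hence $\mathcal L_k(\mu)=\mathcal L_k(\nu)$ if and only if $\mu^{\otimes k}$ and $\nu^{\otimes k}$ agree on continuous invariant functions. By the Stone–Weierstrass theorem and averaging over $G$, such functions are uniform limits of invariant polynomials. These polynomials are finite sums of elements of the spaces $\operatorname{Inv}(\mathbf j)$, which proves (a).

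An element of $\operatorname{Inv}(\mathbf j)$ extends to an invariant polynomial on $(\mathbb R^p)^k$, homogeneous of degree $j_i$ in $x_i$. By the first fundamental theorem for $O(p)$ [12], it is a polynomial in the inner products. If all $j_i\le L$, its restriction to the spheres is a combination of monomials $\prod_{a<b}(x_a^\top x_b)^{e_{ab}}$ with $e_{ab}\le L$. The spaces $\operatorname{Inv}(\mathbf j)$ are mutually orthogonal, so (b) follows. $\square$

### 6.2 Proof of Proposition 1

By Schur's lemma, $\operatorname{Inv}(j,m)=0$ for $j\ne m$, and $\operatorname{Inv}(l,l)$ is spanned by the inner product. This gives (a), and it shows that $1+v^\top x$ is determined by two points.

Now let the density $f$ have a component $f_l\ne0$ with $l\ge2$. The sphere of radius $\|f_l\|$ in $H_l$ has dimension
$$
d_l-1\ge d_2-1=\dim G+p-2>\dim G.
$$
It therefore contains points $h$ arbitrarily close to $f_l$ and outside its orbit. For such $h$, the density $f-f_l+h$ proves (b).

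For (c), put $z=x_1+ix_2$ and consider $1+\operatorname{Re}(\alpha z+\beta z^k)$. An invariant of order $k$ is a polynomial of degree at most $k$ in $\alpha,\bar\alpha,\beta,\bar\beta$. It is unchanged by $(\alpha,\beta)\mapsto(e^{it}\alpha,e^{ikt}\beta)$. A monomial fixed by these maps and having unequal powers of $\beta$ and $\bar\beta$ has degree at least $k+1$. So the invariant depends only on $|\alpha|$ and $|\beta|$. The choices $\alpha=1/3$ and $\beta=\pm1/3$ give the same $k$-point law, but the two densities have different maxima. $\square$

### 6.3 Proof of Theorem 1

Suppose that $\mu$ satisfies Condition 1 and that $\mathcal L_5(\nu)=\mathcal L_5(\mu)$.

*Step 1: Four points give an orthogonal map in each degree.* The numbers
$$
\big\langle\Pi_l(\mu_j\mu_m),\Pi_l(\mu_{j'}\mu_{m'})\big\rangle
$$
are invariants of order four, so they are the same for $\nu$. By (i), there is an orthogonal map $U_l$ of $H_l$ with
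$$
U_l\Pi_l(\mu_j\mu_m)=\Pi_l(\nu_j\nu_m)\qquad\text{for all }j,m.
$$
Let $U=\bigoplus_lU_l$, an orthogonal operator on $L^2(\sigma)$. Taking $m=0$ gives $U\mu_j=\nu_j$. In particular $U1=1$.

*Step 2: Five points make $U$ multiplicative.* The numbers
$$
\int\mu_i\;\Pi_l(\mu_j\mu_m)\;\Pi_{l'}(\mu_{j'}\mu_{m'})\,d\sigma
$$
are invariants of order five. By (i) and linearity,
$$
\langle\mu_i\varphi,\psi\rangle=\langle\nu_i\,U\varphi,U\psi\rangle
$$
for all polynomials $\varphi,\psi$. Write $\mathsf M_\varphi$ for multiplication by $\varphi$. By density, $U\mathsf M_{\mu_i}U^{-1}=\mathsf M_{\nu_i}$.

Consider the continuous functions $\varphi$ for which $U\mathsf M_\varphi U^{-1}=\mathsf M_{\varphi'}$ with some continuous $\varphi'$. They form a unital algebra, which is uniformly closed because $\|\mathsf M_\varphi\|=\|\varphi\|_\infty$. The algebra contains every $\mu_i$. By (ii) and the Stone–Weierstrass theorem, it contains every continuous function. Applying both sides to $1$ shows that $\varphi'=U\varphi$. Hence $U(\varphi\psi)=U\varphi\cdot U\psi$ for all polynomials.

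*Step 3: $U$ comes from $G$.* The space $H_1$ consists of the linear functions, so there is $R\in G$ with $U\varphi=\varphi\circ R$ on $H_1$. By Step 2, the same holds for all polynomials. Therefore $\nu_l=\mu_l\circ R$ for all $l$, which proves (a).

*Step 4: Condition (i) is typical.* The case $l=0$ is trivial, so fix $l\ge1$. For $j\ge1$, consider the bilinear map
$$
H_j\times H_{j+l}\to H_l,\qquad(\varphi,\psi)\mapsto\Pi_l(\varphi\psi).
$$
It is nonzero. Indeed, the powers of $z=x_1+ix_2$ and of $\bar z$ are harmonic, and $\int\bar z^{\,j}z^{j+l}\bar z^{\,l}\,d\sigma>0$. By equivariance and irreducibility, its values span $H_l$.

Choose positive $j_1,\dots,j_{d_l}$ so that the $2d_l$ degrees $j_r$ and $j_r+l$ are all distinct. We can choose the pairs $(y_{j_r},y_{j_r+l})$ one after another so that the vectors $\Pi_l(y_{j_r}y_{j_r+l})$ are linearly independent. Their determinant is thus a nonzero polynomial in finitely many components, and it vanishes only on a Lebesgue null set.

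*Step 5: Condition (ii) is typical.* Let $E$ be the sum of $2p-1$ spaces $H_l$ of distinct odd degrees. For $x\ne x'$, the equations $y_l(x)=y_l(x')$ are $2p-1$ independent linear conditions on $y\in E$. The triples $(x,x',y)$ satisfying them form a smooth manifold of dimension
$$
2(p-1)+\dim E-(2p-1)<\dim E.
$$
Its projection to $E$ is therefore a null set.

The countably many exceptional sets in Steps 4 and 5 each involve finitely many components. They are unchanged when individual components are multiplied by positive numbers, so they are also $\pi$-null. This proves (b). $\square$

### 6.4 Proof of Theorem 2

We use Theorem 3, which is proved in Section 7, together with the following fact.

**Lemma 2.** *Let $G$ act linearly on $\mathbb R^m$, and let $Y\in\mathbb R^m$ have a Lebesgue density. Let $\Phi:\mathbb R^m\to\mathbb R^N$ be polynomial, with $m-N>\dim G$. Then almost surely $\operatorname{Law}(Y\mid\Phi(Y))$ assigns probability zero to every orbit.*

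**Proof.** The Jacobian of $\Phi$ has its maximal rank $r\le N$ on an open set of full measure. By the constant rank theorem, this set is covered by countably many charts in which $\Phi$ is an injective function of the first $r$ coordinates alone.

Condition on $\Phi(Y)$ and on the first chart containing $Y$. By Fubini's theorem, the remaining $m-r$ coordinates have a density. An orbit has Hausdorff dimension at most $\dim G<m-r$, so it has conditional probability zero. Averaging over the charts gives the claim. $\square$

Let $\xi_l$, $l\ge1$, be independent standard Gaussian vectors in $H_l$, and let $\xi_0=1$. The directions $u_l=\xi_l/\|\xi_l\|$ have law $\pi$ and are independent of the norms. By homogeneity, knowing $D_J(\xi)$ is the same as knowing $D_J(u)$ and the norms up to degree $J$. The analogous statement holds for $D$. Hence
$$
\begin{aligned}
\operatorname{Law}(u_{\le J}\mid D_J(\xi))&=\operatorname{Law}(u_{\le J}\mid D_J(u)),\\
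\operatorname{Law}(u_{\le J}\mid D(\xi))&=\operatorname{Law}(u_{\le J}\mid D(u)).
\end{aligned}\tag{2}
$$

For large $J$ we have $d_J>(J+1)^6+\dim G$. Lemmas 1(b) and 2, applied to $\xi_{\le J}$, then show that $\operatorname{Law}(u_{\le J}\mid D_J(u))$ charges no orbit. So the mass that $\operatorname{Law}(u\mid D(u))$ gives to any one orbit is at most the total variation distance in (1). Letting $J\to\infty$, we find that almost surely $\operatorname{Law}(u\mid D(u))$ charges no orbit.

Now let $\mu$ have a full-spectrum prior, with norms $a$ and directions $u$. The law of $(a,u)$ is absolutely continuous with respect to $\operatorname{Law}(a)\otimes\pi$. By Lemma 1(a), conditioning on $\mathcal L_4(\mu)$ is the same as conditioning on $(a,D(u))$. By Bayes' formula, the posterior of $u$ is absolutely continuous with respect to $\pi(\,\cdot\mid D(u))$. It therefore charges no orbit either.

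Finally, the posterior of $\mu$ is almost surely carried by $\{\nu\in\mathcal C:\mathcal L_4(\nu)=\mathcal L_4(\mu)\}$. This set must then meet uncountably many congruence classes. $\square$

### 6.5 Proof of Corollary 1

Let $F_\mu$ be the distribution function of $\mathcal L_5(\mu)$. By Hoeffding's representation, $\widehat F_X$ is an average, over permutations of the sample, of empirical distribution functions of $\lfloor n/5\rfloor$ independent vectors in $\mathbb R^{10}$. The VC bound for orthants gives
$$
\mathbb E\,\big|T_n-\|F_\mu-F_\nu\|_\infty\big|\le C_0/\sqrt n .
$$
Markov's inequality gives the level, and Theorem 1(a) gives consistency. $\square$

### 6.6 Proof of Corollary 2

We combine Theorems 1 and 2 with the moment method of [1, 4, 5].

*Upper bound.* An invariant $I(\mu)$ of order five is a polynomial of degree at most five in finitely many harmonic coefficients. Replace its monomials by Hermite polynomials of variance $\tau^2$ in the coefficients of $Y_i$. This gives an unbiased estimator with variance $O(\tau^{10})$. If $n/\tau^{10}\to\infty$, its sample average $\widehat I$ is consistent.

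Enumerate a basis $I_1,I_2,\dots$ of these invariants. Let $\widehat\mu$ minimize
$$
\sum_m2^{-m}\min\big(1,|\widehat I_m-I_m(\nu)|\big)
$$
over probability measures $\nu$, to within $1/n$. Then $I_m(\widehat\mu)\to I_m(\mu)$ in probability for each $m$. The $I_m$ are weakly continuous and the set of probability measures is compact. Theorem 1 thus yields $\rho(\widehat\mu,\mu)\to0$ in probability.

*Lower bound.* Suppose that $1+h$ and $1+h'$ have the same four-point law, and put $s=\|h\|=\|h'\|$. Discard the constant coefficient of the observation, which carries no information. The likelihood ratio of one observation against pure noise is
$$
q_h=\mathbb E_R\exp\Big(\frac{\langle Y,h\circ R\rangle}{\tau^2}-\frac{s^2}{2\tau^2}\Big).
$$
Since $\mathbb E_R(h\circ R)=0$, Jensen's inequality gives $q_h\ge e^{-s^2/2\tau^2}$.

Put $m_k(h)=\mathbb E_R(h\circ R)^{\otimes k}$. This is the projection of $h^{\otimes k}$ onto the invariant tensors, so $m_k(h)=m_k(h')$ for $k\le4$. Expanding the exponential gives, under pure noise,
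$$
\mathbb E(q_h-q_{h'})^2=\sum_{k\ge5}\frac{\|m_k(h)-m_k(h')\|^2}{k!\,\tau^{2k}}=O(\tau^{-10}).
$$
The $\chi^2$-divergence per observation is therefore $O(\tau^{-10})$. If $n/\tau^{10}\to0$, the total variation distance between the two laws of the sample tends to zero.

Let $\mu,\mu'$ be conditionally independent draws from the prior given their common four-point law. By dominated convergence, a consistent estimator computed from the data of $\mu$ would also converge to $\mu'$. Then $\rho(\mu,\mu')=0$ almost surely, contradicting Theorem 2. $\square$

## 7 Proof of Theorem 3

At each degree $l$ we collect the new four-point information in a vector $F$. We show that, given all lower degrees, $F$ is nearly standard Gaussian. Two fields whose invariants agree below degree $l$ continue to agree at degree $l$ if their vectors $F$ differ by a certain orthogonal map. The Gaussian law is invariant under that map, so the fields can be coupled.

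### 7.1 Technical preparation

Let $\xi$ be the Gaussian sequence of Section 6.4. Fix $l\ge1$ and put
$$
A=d_l^{1/13},\qquad B=A^4,\qquad N=(l+1)^6.
$$
Call a degree $a$ *low* if $d_a\le A$. Call an irreducible representation *small* if its dimension is at most $B$. The low degrees form an initial segment containing $0$ but not $l$, and $H_l$ is not small. Fix one Euclidean model $V$ of each small representation, using $H_a$ itself when $a$ is low.

**Primitive invariants.** Let $\mathbf j=(a,b,c,l)$ with $a\le b\le c\le l$. For a pair $S$ of the four slots, let $Q_S$ act on those two slots as the orthogonal projection onto the sum of all small subrepresentations. Call $I\in\operatorname{Inv}(\mathbf j)$ *primitive* if $Q_SI=0$ for all six pairs $S$.

Each $Q_S$ preserves $\operatorname{Inv}(\mathbf j)$. Hence every invariant is the sum of a primitive one and of elements of the spaces $Q_S\operatorname{Inv}(\mathbf j)$. Write $Q_S=\sum_i\phi_i^*\phi_i$, where the $\phi_i$ are equivariant maps into small models. This shows that an element of $Q_S\operatorname{Inv}(\mathbf j)$ is, after reordering the slots, a sum of forms
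$$
\big\langle\phi(h_1\otimes h_2),\,\phi'(h_3\otimes h_4)\big\rangle_V, \tag{3}
$$
where $V$ is small and $\phi,\phi'$ are equivariant.

If $b$ is low, then $\dim(H_a\otimes H_b)\le A^2\le B$, so the only primitive invariant is zero. Symmetrizing over slots of equal degree preserves both primitivity and the value $I(y)$. Let $\mathcal P(\mathbf j)$ be an orthonormal basis of the primitive invariants that are symmetric in this sense.

**The vector $F$.** We define $F(y)\in\mathbb R^M$ by concatenating three types of blocks.

- *Type 2.* For $1\le j<l$, split $H_j\otimes H_l$ orthogonally into irreducible summands. For $j=l$, split $\operatorname{Sym}^2H_l$ instead. For each small summand, let $\phi$ be the projection onto it, followed by an equivariant isometry onto its model $V$. The block is
$$
\phi(y_j\otimes y_l)-\mathbb E\,\phi(\xi_j\otimes\xi_l)\in V.
$$
The expectation is zero unless $j=l$ and $V$ is trivial.

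- *Type 3.* For $a$ low and $I\in\mathcal P(a,b,c,l)$, the block is $I(\cdot,y_b,y_c,y_l)\in H_a$.

- *Type 4.* For $a$ not low and $I\in\mathcal P(a,b,c,l)$, the block is $I(y)\in\mathbb R$.

By Schur's lemma, the covariance of each block at $y=\xi$ is a positive multiple of the identity. We rescale each block so that this multiple is one.

Let $M_r$ be the number of scalar coordinates of type $r$. The number of irreducible summands of $H_j\otimes H_l$ is at most $\dim\operatorname{Inv}(j,l,j,l)$. Lemma 1(b) therefore gives
$$
M_2\le NA^4,\qquad M_3\le NA,\qquad M_4\le N. \tag{4}
$$

**Lemma 3.** *Suppose that $D_{l-1}(y)=D_{l-1}(y')$. There is an orthogonal map $U$ of $\mathbb R^M$, depending measurably on $y_{\le l-1}$ and $y'_{\le l-1}$ only, such that $F(y')=UF(y)$ implies $D_l(y')=D_l(y)$.*

**Proof.** For a small $V$, consider the family of vectors $\phi(y_i\otimes y_j)\in V$, where $0\le i,j<l$ and $\phi$ is equivariant. Its Gram matrix is determined by $D_{l-1}(y)$. So some $U_V\in O(V)$ maps it to the corresponding family for $y'$, and the Gram–Schmidt procedure gives a measurable choice. Taking $j=0$ shows that $U_{H_a}y_a=y'_a$ for low $a$. In particular, $U_V=1$ when $V$ is trivial.

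Let $U$ act by $U_V$ on each block of type 2 or 3 with values in $V$, and by the identity on blocks of type 4. Assume that $F(y')=UF(y)$.

By Schur's lemma, any equivariant $\phi(y_j\otimes y_l)$ with values in a small $V$ is a linear combination of type 2 blocks with values in $V$, plus a constant if $V$ is trivial. Therefore
$$
\phi(y'_i\otimes y'_j)=U_V\,\phi(y_i\otimes y_j)\qquad\text{for all }i,j\le l.
$$
So every form (3) takes the same value at $y$ and $y'$.

It remains to treat $I\in\mathcal P(a,b,c,l)$. If $a$ is not low, then $I(y)$ is a multiple of a type 4 coordinate, so it equals $I(y')$. If $a$ is low, then
$$
I(y')=\big\langle U_{H_a}y_a,\;U_{H_a}I(\cdot,y_b,y_c,y_l)\big\rangle=I(y).\qquad\square
$$

From now on we write $F=F(\xi)$. A coordinate $F_\alpha$ of type $r$ equals $\langle T_\alpha,\xi_{j_1}\otimes\cdots\otimes\xi_{j_r}\rangle$, up to centering. Here all $j_i\ge1$, and $T_\alpha$ is symmetric in slots of equal degree. Let $n_\alpha\in\{1,2,3,4\}$ be the number of its slots of degree $l$. With $\nabla$ the gradient in $\xi_l$, put
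$$
\Gamma_{\alpha\beta}=\langle\nabla F_\alpha,\nabla F_\beta\rangle,\qquad\Lambda=\operatorname{diag}(n_\alpha).
$$

**Lemma 4.** *For fixed $\xi_{\le l-1}$, the coordinate $F_\alpha$ lies in the Wiener chaos of order $n_\alpha$ of $\xi_l$. Moreover,*
$$
\mathbb E\|\Gamma-\Lambda\|_{\rm HS}^2\le CN^2/A.
$$

**Proof.** *Step 1: Orthogonality.* For a tensor $T$ with $r$ slots of positive degrees, let $W(T)$ be its Wick polynomial. This is the projection of $\langle T,\xi_{j_1}\otimes\cdots\otimes\xi_{j_r}\rangle$ onto the $r$-th chaos, and $\mathbb EW(T)^2\le r!\,\|T\|^2$.

For types 3 and 4, every trace of $T_\alpha$ over two slots of equal degree vanishes. This follows from primitivity, because the trivial representation is small. Type 2 coordinates are centered quadratic forms. So $F_\alpha=W(T_\alpha)$ in all cases, which proves the first assertion.

Coordinates with different multisets of degrees are uncorrelated. For equal multisets, the covariance is $\langle T_\alpha,T_\beta\rangle$ times the product of the factorials of the multiplicities. For types 2 and 4, distinct tensors are orthogonal by construction. For type 3, Schur's lemma gives
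$$
\big\langle I(e,\cdot,\cdot,\cdot),\,I'(e',\cdot,\cdot,\cdot)\big\rangle=\frac{\langle I,I'\rangle\langle e,e'\rangle}{d_a}
$$
when $I$ and $I'$ have the same low degree $a$, and gives zero otherwise.

Thus $\mathbb EF_\alpha F_\beta=\delta_{\alpha\beta}$ and $\|T_\alpha\|\le1$. Gaussian integration by parts then gives $\mathbb E\Gamma=\Lambda$.

*Step 2: Operator norms.* Split the slots of $T_\alpha$ into two nonempty groups, and regard $T_\alpha$ as an operator from one group to the other. We claim that for type $r$ its operator norm is at most $\eta_r$, where
$$
\eta_2^2=A^{-9},\qquad\eta_3^2=A^{-3},\qquad\eta_4^2=A^{-1}. \tag{5}
$$

For type 2, let $(T_i)$ be an orthonormal basis of a small summand, viewed as operators on $H_l$. The sum $\sum_iT_i^*T_i$ commutes with $G$ and has trace at most $B$. It is therefore a scalar, at most $B/d_l=A^{-9}$, and it dominates each $T_i^*T_i$.

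Next let $I$ be a primitive unit invariant, viewed as an operator from two slots to the other two. Then $I^*I$ commutes with $G$, has trace one, and annihilates all small subrepresentations. Each of its nonzero eigenvalues thus has multiplicity greater than $B$. Hence $\|I\|_{\rm op}^2\le1/B$.

A type 3 tensor is $I(e,\cdot,\cdot,\cdot)$, for a unit vector $e\in H_a$, multiplied by at most $\sqrt{d_a}$. Any split of its three slots has a group with a single slot. Adding the slot of $e$ to that group gives the bound $d_a/B\le A^{-3}$.

For type 4, it remains to split off a single slot, of degree $j$. Then $I^*I=\mathrm{Id}/d_j$ on $H_j$, and $d_j>A$. This proves (5).

*Step 3: Contractions.* The product formula for Wick polynomials [19, Section 2.7] gives
$$
\Gamma_{\alpha\beta}=\sum_{\mathfrak m}c_{\mathfrak m}\,W(T_\alpha\otimes_{\mathfrak m}T_\beta).
$$
Here $\mathfrak m$ runs over the nonempty partial matchings between slots of $T_\alpha$ and slots of $T_\beta$ of the same degree. The symbol $\otimes_{\mathfrak m}$ denotes contraction along $\mathfrak m$, and $c_{\mathfrak m}\le4$ is the number of matched pairs of degree $l$. The number of terms is bounded by an absolute constant.

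The matchings that exhaust both tensors contribute $\mathbb E\Gamma_{\alpha\beta}$. Let $r\le r'$ be the types of $\alpha$ and $\beta$. The other matchings fall into three cases.

- *Both tensors keep an unmatched slot.* The contraction is a product of two operators, each of Hilbert–Schmidt norm at most one. By Step 2, its Hilbert–Schmidt norm is at most $\min(\eta_r,\eta_{r'})=\eta_r$.

- *All slots of $T_\alpha$ are matched, and $r=2<r'$.* The tensor $T_\alpha$ lies in a small subrepresentation of a pair of slots, while $T_\beta$ comes from a primitive invariant. The contraction is zero.

- *All slots of $T_\alpha$ are matched, $r=3$ and $r'=4$.* The tensor $T_\alpha$ lies in a copy of $H_a$ with $a$ low. Contraction with $T_\beta$ maps this copy equivariantly into some $H_j$ with $j$ not low. By Schur's lemma, the contraction is zero.

Hence $\operatorname{Var}\Gamma_{\alpha\beta}\le C\eta_r^2$. Summing over $\alpha,\beta$ and using (4) and (5), we obtain
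$$
\mathbb E\|\Gamma-\Lambda\|_{\rm HS}^2\le C\Big[\frac{M^2}{A^{9}}+\frac{(M_3+M_4)^2}{A^{3}}+\frac{M_4^2}{A}\Big]\le\frac{CN^2}{A}.\qquad\square
$$

The number $M$ of coordinates may be much larger than $A$. We therefore need a normal approximation in total variation that depends only logarithmically on $M$. The following lemma is proved in the appendix.

**Lemma 5.** *Let $Z$ and $x$ be independent standard Gaussian vectors. Let $F_1,\dots,F_M$ be polynomials in $(Z,x)$ with $\mathbb EF_\alpha^2=1$. Suppose that, for fixed $Z$, each $F_\alpha$ lies in the chaos of order $n_\alpha\in\{1,2,3,4\}$ of $x$. Define $\Gamma$ and $\Lambda$ as above, with gradients in $x$. If $\mathbb E\|\Gamma-\Lambda\|_{\rm HS}^2\le\varepsilon^2$ with $0<\varepsilon\le1/2$, then*
$$
\mathbb E\,d_{\rm TV}\big(\operatorname{Law}(F\mid Z),\,\mathcal N(0,\mathrm{Id})\big)\le C\varepsilon\log(M/\varepsilon).
$$

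### 7.2 The coupling

*Step 1: The error at one degree.* Let $\Delta_l(\xi)$ be the total variation distance between $\operatorname{Law}(F(\xi)\mid\xi_{\le l-1})$ and $\mathcal N(0,\mathrm{Id})$. Apply Lemmas 4 and 5 with $\varepsilon=CNA^{-1/2}$ and $M\le3NA^4$. This gives
$$
\mathbb E\Delta_l(\xi)\le C\,l^6d_l^{-1/26}\log d_l. \tag{6}
$$
If $\varepsilon>1/2$, then (6) holds trivially after enlarging $C$.

*Step 2: Construction.* We build two sequences $\xi$ and $\xi'$. Draw $\xi_{\le J}$ from the standard Gaussian law. Then draw $\xi'_{\le J}$ as a conditionally independent copy given $D_J(\xi)$, so that $D_J(\xi')=D_J(\xi)$.

Suppose that both sequences have been built up to degree $l-1\ge J$. If $D_{l-1}(\xi)\ne D_{l-1}(\xi')$, draw $\xi_l$ and $\xi'_l$ as independent standard Gaussian vectors.

Otherwise take $U$ from Lemma 3, and consider the conditional laws of $UF(\xi)$ and $F(\xi')$ when $\xi_l$ and $\xi'_l$ are standard Gaussian. Since $U$ preserves $\mathcal N(0,\mathrm{Id})$, these laws are within $\Delta_l(\xi)+\Delta_l(\xi')$ of each other in total variation. Couple them maximally. Then draw $\xi_l$ and $\xi'_l$ from their conditional laws given the resulting values of $F$.

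In both cases, each of $\xi_l$ and $\xi'_l$ is standard Gaussian conditionally on the joint past. So each sequence has the original law, and (6) applies to both. By Lemma 3 and a union bound over the first degree of disagreement,
$$
\mathbb P\big(D(\xi)\ne D(\xi')\big)\le2\sum_{l>J}\mathbb E\Delta_l(\xi). \tag{7}
$$

*Step 3: Conclusion.* The tail $(\xi'_l)_{l>J}$ is independent of $(\xi_{\le J},\xi'_{\le J})$. Hence $\xi'$ is conditionally independent of $\xi_{\le J}$ given the common value $D_J(\xi)=D_J(\xi')$. It follows that
$$
\operatorname{Law}\big(\xi_{\le J}\mid D(\xi')\big)=\operatorname{Law}\big(\xi_{\le J}\mid D_J(\xi)\big).
$$

The pairs $(\xi_{\le J},D(\xi))$ and $(\xi_{\le J},D(\xi'))$ have the same second marginal. The total variation distance between their laws therefore equals
$$
\mathbb E\,d_{\rm TV}\Big(\operatorname{Law}\big(\xi_{\le J}\mid D(\xi)\big),\ \operatorname{Law}\big(\xi_{\le J}\mid D_J(\xi)\big)\Big).
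$$
It is also at most the probability in (7). Passing from $\xi_{\le J}$ to the directions $u_{\le J}$ cannot increase it. Now (2) and (6) give (1). $\square$

## Appendix: Proof of Lemma 5

The argument combines the Ornstein–Uhlenbeck interpolation of [16, 20] with a localized integration by parts of the kind used in [3].

Let $\zeta\sim\mathcal N(0,\mathrm{Id})$ be independent of $Z$. The quantity to be bounded is the total variation distance between the laws of $(Z,F)$ and $(Z,\zeta)$. So it suffices to bound $|\mathbb E\varphi(Z,F)-\mathbb E\varphi(Z,\zeta)|$ for smooth, compactly supported $\varphi$ with $|\varphi|\le1$. Put
$$
\varphi_t(z,w)=\mathbb E\,\varphi\big(z,\,e^{-t}w+\sqrt{1-e^{-2t}}\,\zeta\big).
$$
Then $\partial_t\varphi_t=\sum_\alpha(\partial_\alpha^2\varphi_t-w_\alpha\partial_\alpha\varphi_t)$, where $\partial_\alpha$ is the derivative in $w_\alpha$. Gaussian integration by parts gives
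$$
|\partial_\alpha\varphi_t|\le(2t)^{-1/2},\qquad\|\operatorname{Hess}_w\varphi_t\|_{\rm HS}\le\frac{\sqrt2}{e^{2t}-1}. \tag{8}
$$
The second bound uses $\operatorname{Var}(\zeta^\top Q\zeta)=2\|Q\|_{\rm HS}^2$ for symmetric matrices $Q$. Fix $0<s\le1/4$.

*Step 1: Times $t\ge s$.* Since $F_\alpha$ lies in the chaos of order $n_\alpha$ of $x$, for smooth $\psi$ that is bounded with bounded derivatives we have
$$
\mathbb E\,F_\alpha\psi(Z,F)=\frac1{n_\alpha}\sum_\beta\mathbb E\,\Gamma_{\alpha\beta}\,\partial_\beta\psi(Z,F).
$$
Consequently,
$$
\frac d{dt}\mathbb E\varphi_t(Z,F)=\mathbb E\big\langle\mathrm{Id}-\Lambda^{-1}\Gamma,\ \operatorname{Hess}_w\varphi_t(Z,F)\big\rangle.
$$
By (8), this is at most $\sqrt2\,\varepsilon/(e^{2t}-1)$ in absolute value. Integrating over $[s,\infty)$ gives
$$
|\mathbb E\varphi_s(Z,F)-\mathbb E\varphi(Z,\zeta)|\le C\varepsilon\log(1/s). \tag{9}
$$

*Step 2: Times $t\le s$.* Fix a smooth function $g:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/8]$ and to $0$ on $[1/4,\infty)$. Put $\chi=g(\|\Gamma-\Lambda\|_{\rm HS}^2)$. By Markov's inequality, $\mathbb E(1-\chi)\le8\varepsilon^2$.

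Let $K$ be the Jacobian of $F$ in $x$, so that $\Gamma=KK^\top$. Define
$$
v_\alpha=\chi K^\top\Gamma^{-1}e_\alpha,
$$
with $v_\alpha=0$ where $\chi=0$. Then $Kv_\alpha=\chi e_\alpha$.

On the support of $\chi$, the spectrum of $\Gamma$ lies in $[1/2,9/2]$. So $\|K\|_{\rm op}\le3$ and $\|\Gamma^{-1}\|_{\rm op}\le2$ there. By the product rule, $v_\alpha$ is a bounded function of $K$ that is Lipschitz for the Hilbert–Schmidt norm, with absolute constants. Also
$$
\mathbb E\|\nabla^2F_\beta\|_{\rm HS}^2=n_\beta(n_\beta-1)\le12.
$$
Hence $\mathbb E\|\nabla v_\alpha\|_{\rm HS}^2\le CM$. The Gaussian divergence $\delta(v)=x^\top v-\operatorname{div}v$ satisfies $\mathbb E\delta(v)^2\le\mathbb E|v|^2+\mathbb E\|\nabla v\|_{\rm HS}^2$. Therefore
$$
|\mathbb E\,\chi\,\partial_\alpha\psi(Z,F)|=|\mathbb E\,\psi(Z,F)\,\delta(v_\alpha)|\le C\sqrt M\,\|\psi\|_\infty.
$$

Apply this with $\psi=\partial_\alpha\varphi_t$, and use (8) together with $\mathbb E|F_\alpha|\le1$. We get
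$$
\Big|\frac d{dt}\mathbb E\,\chi\,\varphi_t(Z,F)\Big|\le CM^{3/2}t^{-1/2}.
$$
Integrating over $[0,s]$ and removing the cutoff gives
$$
|\mathbb E\varphi(Z,F)-\mathbb E\varphi_s(Z,F)|\le16\varepsilon^2+CM^{3/2}\sqrt s. \tag{10}
$$
Adding (9) and (10) with $s=\varepsilon^2/M^3$ proves the lemma. $\square$

## References

[1] E. Abbe, J. M. Pereira and A. Singer. Estimation in the group action channel. *IEEE International Symposium on Information Theory*, 2018.

[2] K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction.* Springer, 2012.

[3] V. Bally and L. Caramellino. On the distances between probability density functions. *Electron. J. Probab.* 19, 2014.

[4] A. S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry and A. S. Wein. Estimation under group actions: recovering orbits from invariants. *Appl. Comput. Harmon. Anal.* 66, 2023.

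[5] A. S. Bandeira, J. Niles-Weed and P. Rigollet. Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.* 2, 2019.

[6] T. Bendory, D. Edidin, J. Katz and S. Kreymer. Orbit recovery for spherical functions. arXiv:2508.02674.

[7] M. Boutin and G. Kemper. On reconstructing $n$-point configurations from the distribution of distances or areas. *Adv. Appl. Math.* 32, 2004.

[8] D. Edidin and M. Satriano. Orbit recovery for band-limited functions. arXiv:2306.00155.

[9] D. Edidin and A. Suresh. Euclidean distance geometry and the orthogonal beltway problem. arXiv:2604.26030.

[10] R. García-Pelayo. Pairs of subsets of spheres and Cartesian products thereof with the same distribution of distance. arXiv:1604.05287.

[11] E. Giné. Invariant tests for uniformity on compact Riemannian manifolds based on Sobolev norms. *Ann. Statist.* 3, 1975.

[12] R. Goodman and N. R. Wallach. *Symmetry, Representations, and Invariants.* Springer, 2009.

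[13] M. Gromov. *Metric Structures for Riemannian and Non-Riemannian Spaces.* Birkhäuser, 1999.

[14] T. Jiang and T. Pham. Detecting non-uniform patterns on high-dimensional hyperspheres. arXiv:2506.00444.

[15] R. Kakarala. Completeness of bispectrum on compact groups. arXiv:0902.0196.

[16] M. Ledoux, I. Nourdin and G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.* 25, 2015.

[17] A. Liu and A. Moitra. Algorithms from invariants: smoothed analysis of orbit recovery over $SO(3)$. arXiv:2106.02680.

[18] F. Mémoli and T. Needham. Distance distributions and inverse problems for metric measure spaces. arXiv:1810.09646.

[19] I. Nourdin and G. Peccati. *Normal Approximations with Malliavin Calculus.* Cambridge University Press, 2012.

[20] I. Nourdin, G. Peccati and Y. Swan. Entropy and the fourth moment phenomenon. *J. Funct. Anal.* 266, 2014.

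[21] A. Perry, J. Weed, A. S. Bandeira, P. Rigollet and A. Singer. The sample complexity of multi-reference alignment. arXiv:1707.00943.

[22] A. M. Vershik. Random metric spaces and universality. *Russian Math. Surveys* 59, 2004.
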